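# The Cost of Predictable Change in Batched Multinomial Logistic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Midigeshi, Goyal and Sinha (2025) obtain $\tilde O(\sqrt T)$ regret for multinomial logistic bandits with $O(\log\log T)$ policy updates, all scheduled before the first round. They assume i.i.d. arm sets and a fixed reward vector. We show that no such guarantee survives even a fully predictable departure from either assumption, and we determine what replaces it. First, suppose the time $t/T$ is appended to every arm as a feature. Binary logistic bandits still need only polylogarithmically many batches, but with one more outcome, $\tilde\Theta(T^{1/6})$ batches are necessary and sufficient. Second, suppose the rewards of the $K\ge2$ outcomes follow a calendar announced in advance. The required number of batches is then $\tilde\Theta(T^{(K-1)/(4K-2)})$. It is $\tilde\Theta(T^{K/(4K+4)})$ with two arms per round, and $\tilde\Theta(T^{1/4})$ if the calendar is not announced. These exponents follow from matching upper and lower bounds on the regret with $M$ batches. In all of these settings, $O(\log T)$ adaptively timed updates suffice.

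## 1 Introduction

In a multinomial logistic (MNL) bandit, playing an arm produces one of $K$ outcomes or no outcome, and each outcome carries a known reward (Amani and Thrampoulidis, 2021). For example, the arms may be page layouts, the outcomes purchases of different products, and the rewards their margins. Policies in such systems are expensive to update, so it is convenient to fix a few update dates beforehand. Midigeshi et al. (2025) give an algorithm of this *batched* kind, `B-MNL-CB`, which uses $O(\log\log T)$ dates when the arm sets are i.i.d. For adversarial arm sets they give a *rarely switching* algorithm, `RS-MNL`, which chooses its dates as it runs.

Many applications lie just outside the i.i.d. setting. The model may include a time trend, or the margins may follow an agreed schedule. The learner knows these features and rewards from the start, so one might expect that it can plan a few updates around them. In binary logistic bandits, neither change affects the ranking of the arms. With several outcomes both do, and the time at which an arm becomes competitive depends on the unknown parameter. We determine the resulting cost for batched algorithms.

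### 1.1 Contributions

- We prove that adding a time stamp to the features forces regret $\Omega(T^{2/3}/M)$ with $M$ batches, already for $K=2$, three arms and a fixed reward vector. A single reward that rises linearly has the same effect. Thus $O(\log\log T)$ batches give regret $\tilde\Omega(T^{2/3})$.
- We prove lower bounds for general reward calendars, in which the number of outcomes enters the exponent.
- We give a batched algorithm, `B-MNL-Cover`, that matches all of these bounds in $T$ and $M$ up to logarithmic factors. For calendars, the non-linearity parameter $\kappa$ multiplies only a polylogarithmic function of $T$.
- We verify that adaptive timing removes the cost.

The table gives the number of batches needed for $\tilde O(\sqrt T)$ regret, up to logarithmic factors. The number of outcomes, the dimension and the parameter norm are treated as constants.

| What changes with time | Batches |
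|---|---|
| Time-stamp feature, $K=1$ | polylogarithmic |
| Time-stamp feature, $K=2$ | $T^{1/6}$ |
| One linearly rising reward, $K=2$ | $T^{1/6}$ |
| Announced rewards, two arms, $K\ge2$ | $T^{K/(4K+4)}$ |
| Announced rewards, $K\ge2$ | $T^{(K-1)/(4K-2)}$ |
| Unannounced rewards, $K\ge2$ | $T^{1/4}$ |

### 1.2 Related works

Amani and Thrampoulidis (2021) introduced MNL bandits. Zhang and Sugiyama (2023) gave an efficient algorithm with a $\kappa$-free leading term, and Boudart et al. (2025) gave bounds that depend on the curvature at the optimum. These algorithms update every round. Changing reward vectors have been studied without batch constraints in multi-objective learning (Wu et al., 2021). Qin and Russo (2022) study exogenous time variation when the aim is to select a single arm.

For multi-armed bandits, Perchet et al. (2016) and Gao et al. (2019) identified $\log\log T$ as the right number of batches. Gao et al. also showed that adaptive timing gains little there. The $\log\log T$ guarantee extends to i.i.d. contexts in linear and generalized linear models (Ruan et al., 2021; Sawarni et al., 2024; Yu and Oh, 2026).

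The closest lower bound is due to Han et al. (2020). They show that linear bandits with adversarial contexts need about $\sqrt T$ pre-scheduled batches. Their contexts are unknown when the schedule is chosen, and they can withhold a direction from the learner. In our main constructions, everything except the parameter is known in advance, and every arm can be tested in every round. To our knowledge, the best earlier lower bound that applies to these settings is $\Omega(\log\log T)$.

We use several known ideas. Costly information is the usual source of $T^{2/3}$ rates in partial monitoring (Cesa-Bianchi et al., 2006). Our confidence sets follow optimistic maximum likelihood (Liu et al., 2022). Counting the batches in which a determinant doubles comes from Abbasi-Yadkori et al. (2011) and Wang et al. (2021). Our two-arm geometry uses the square-root scaling familiar from the approximation of convex bodies (Dudley, 1974).

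## 2 Preliminaries

**Notations:** We write $[n]=\{1,\dots,n\}$, $e_i$ for a standard basis vector, $\otimes$ for the Kronecker product and $\mathrm{TV}$ for total variation distance. We assume $T\ge4$. Ties are broken by a fixed measurable rule.

**Multinomial Logistic Bandits:** In round $t$ the learner sees a finite set $\mathcal X_t$ in the unit ball of $\mathbb R^d$ and plays $x_t\in\mathcal X_t$. The outcome $y_t\in\{0,\dots,K\}$ has law $P(x_t,\theta^\star)$, where
$$P_i(x,\theta)\propto\exp(x^\top\theta_i),\qquad\theta_0=0.$$
The parameter $\theta^\star$ lies in $\Theta=\{\theta\in\mathbb R^{Kd}:\|\theta\|_2\le S\}$ for a known $S\ge1$. Outcome $0$ pays nothing, and the others pay according to a vector $\rho_t\in[0,1]^K$ that is known before $x_t$ is chosen. With $z=(P_1,\dots,P_K)^\top$, the gap of an arm and the regret are
$$\Delta_t(x;\mathcal X,\theta)=\max_{x'\in\mathcal X}\rho_t^\top\big(z(x',\theta)-z(x,\theta)\big),\qquad R(T)=\mathbb E\sum_{t=1}^T\Delta_t(x_t;\mathcal X_t,\theta^\star).$$
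We consider two extensions of the stochastic setting of Midigeshi et al. (2025).

1. *Time-stamped setting.* The reward vector is fixed, and $\mathcal X_t=\{(a,t/T)/\sqrt2:a\in\mathcal A_t\}$. The sets $\mathcal A_t$ lie in the unit ball of $\mathbb R^{d-1}$ and are i.i.d. from an unknown law $\mathcal D$.
2. *Calendar setting.* The sets $\mathcal X_t$ are i.i.d. from an unknown law $\mathcal D$, and $\rho_1,\dots,\rho_T$ is a deterministic sequence, the *calendar*. It is *announced* if the learner sees all of it before round 1, and *unannounced* otherwise. In a *$(p,\eta)$-calendar*, $p$ coordinates each stay in a known interval of length $\eta\in(0,1]$, and the others are constant.

**Batched algorithms:** An $M$-batch algorithm splits $[T]$ into at most $M$ consecutive intervals $\mathcal T_1,\mathcal T_2,\dots$ before round 1. This *grid* may be random and may depend on everything announced. An action may depend on outcomes from earlier batches only.

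**The Non-Linearity Parameter $\kappa$:** Let $A(x,\theta)=\operatorname{diag}(z)-zz^\top$. We write $\kappa$ for the supremum of $1/\lambda_{\min}(A(x,\theta))$ over $\|x\|_2\le1$ and $\theta\in\Theta$. It can be exponential in $S$. Our lower bounds have $S\le4$, so they do not rely on this growth.

**The exponent $\nu$:** For $(p,\eta)$-calendars we treat three cases together by setting
$$\nu=\begin{cases}1/p&\text{announced calendar},\\ 2/(p+1)&\text{announced calendar and two arms per round},\\ 0&\text{unannounced calendar}.\end{cases}\tag{1}$$

## 3 Lower Bounds for Batched Multinomial Bandits

In this section we describe the hard instances, state the bounds and sketch their proof. The details are in Appendix A.

Every instance has a *test arm*, whose expected reward is perturbed up or down by about $\delta$. The other arms beat it by at least $\lambda$ until a window of about $T/M$ rounds begins. Inside that window, the sign of the perturbation decides the best arm. The position of the window is determined by $\theta^\star$. The learner may discover this position early, but it cannot move its updates there.

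**Theorem 3.1.** *Let $K=2$ and $M\le T/4$. In each of the following problems, every $M$-batch algorithm has $R(T)\ge c\,T^{2/3}/M$ for some $\theta^\star$, where $c>0$ is an absolute constant.*

*(a) The time-stamped setting with $\rho=(0,1)$, $\mathcal A_t=\{e_1,e_2,e_3\}$, $d=4$ and $S=4$.*

*(b) The announced calendar $\rho_t=(t/T,1)$ with $\mathcal X_t=\{e_1,e_2,e_3\}$, $d=3$ and $S=1$.*

**Theorem 3.2.** *Let $1\le p\le K-1$, $d=p+1$, $S=1$ and $M\le T/4$. In each case of (1), every $M$-batch algorithm satisfies*
$$R(T)\ge cK^{-3}\Big(\sqrt T+\eta^{1/3}\,T^{2/3}M^{-(2+\nu)/3}\Big)$$
*for some $(p,\eta)$-calendar, fixed arm set and $\theta^\star$, where $c>0$ is an absolute constant.*

**Proof Sketch:** We build $2M$ disjoint candidate windows, so at least half of them contain no update. Learning the sign before such a window costs about $\lambda/\delta^2$, and not learning it costs about $\delta T/M$. The worst $\delta$ gives regret $\lambda^{1/3}(T/M)^{2/3}$.

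It remains to make $\lambda$ large. Linear change gives $\lambda\asymp1/M$. With $p$ moving rewards, we visit a lattice in lexicographic order and separate each point from its predecessors by an orthant. This gives $\lambda\asymp\eta M^{-1/p}$. With two arms the separating region must be a half-space. Visiting nested paraboloids then gives $\lambda\asymp\eta M^{-2/(p+1)}$.

## 4 Batched Algorithm for Predictable Change: `B-MNL-Cover`

We first present the algorithm for the calendar setting and explain its steps. We then give the regret guarantees, which are proved in Appendix B. Set
$$\beta=Kd\log(3ST)+\log T+2,\qquad\gamma=10^3S^2\beta,\qquad J=\lceil Kd\log_2(1+T)\rceil,$$
$$\Gamma=\gamma J=\tilde O(S^2K^2d^2),\qquad M_0=17J(2+\log T).$$

> **Algorithm 1: `B-MNL-Cover`**
>
> 1. **Input:** an integer $N\in[T]$, a number $r\in[0,1]$, and an $r$-cover with at most $N$ cells.
> 2. Set $\bar r=r\log_2T$, $\epsilon=\max\{(\Gamma/T)^{1/2},(\Gamma\bar rN/T)^{1/3}\}$ and $\mathcal C_1=\Theta$.
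> 3. Compute the grid from the cover.
> 4. **For** each batch $b$ and each round $t\in\mathcal T_b$:
> 5. &emsp; If a plausible arm has width above $\epsilon$, play a widest plausible arm (*explore*).
> 6. &emsp; Otherwise play an arm maximizing $\max_{\theta\in\mathcal C_b}\rho_t^\top z(x,\theta)$ (*exploit*).
> 7. &emsp; If $t$ ends the batch, compute $\mathcal C_{b+1}$ by (3).

### 4.1 Covers and the Grid

A cover groups rounds so that an arm that is good in one round is cheap to test in the others.

**Definition 4.1.** An *$r$-cover* is a family of subsets of $[T]$, called cells, with the following property. For every round $t$, possible arm set $\mathcal X$, arm $x\in\mathcal X$ and $\theta\in\Theta$, some cell $B\ni t$ satisfies
$$\Delta_s(x;\mathcal X,\theta)\le\Delta_t(x;\mathcal X,\theta)+r\qquad\text{for all }s\in B.$$

Cells may overlap, and the inequality is one-sided. We use both facts to obtain the two-arm exponent. We measure how familiar round $t$ is by
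$$k_t=\min\Big\{T/N,\ \min_{B\ni t}|B\cap[t]|\Big\}.\tag{2}$$
In *Step 3*, each batch starts with the first unassigned round and is extended for as long as $\sum_{t\in\mathcal T_b}1/k_t\le1/(8J)$. A round that violates this condition by itself forms its own batch. Updates are therefore frequent when the calendar enters an unfamiliar cell.

### 4.2 Parameter Estimation

Let $\mathcal L_t(\theta)=\sum_{s\le t}\log P_{y_s}(x_s,\theta)$. If batch $b$ ends at round $t$, then *Step 7* sets
$$\mathcal C_{b+1}=\Big\{\theta\in\mathcal C_b:\mathcal L_t(\theta)\ge\max_{\theta'\in\Theta}\mathcal L_t(\theta')-2\beta\Big\}.\tag{3}$$
Should this set be empty, the algorithm plays arbitrarily from then on. The *width* of an arm is
$$w_b(x)=\max_{\theta,\theta'\in\mathcal C_b}\mathrm{TV}\big(P(x,\theta),P(x,\theta')\big).$$

### 4.3 Arm Selection

An arm $x\in\mathcal X$ is *plausible* in round $t\in\mathcal T_b$ if
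$$\Delta_t(x;\mathcal X,\theta)\le r_t:=r\log_2(T/k_t)\qquad\text{for some }\theta\in\mathcal C_b.$$
The slack $r_t$ is larger in less familiar rounds. An arm that is plausible now was therefore also plausible during the early rounds of one of the current cells.

**Remark 4.1.** `B-MNL-CB` discards an arm once it is known to be suboptimal. *Step 5* deliberately plays some such arms, because they may become optimal in the middle of a later batch.

**Remark 4.2.** In the time-stamped setting, we identify the arm $(a,t/T)/\sqrt2$ with $a$ and use blocks of consecutive rounds as cells. We also perform *Step 5* only with probability $q_t=\min\{1,1/(\epsilon^2k_t)\}$, exploiting otherwise. The value of $\epsilon$ for this variant is given in Appendix B.

**Theorem 4.1.** *In the calendar setting, Algorithm 1 uses at most $M_0N$ batches and has regret*
$$R(T)=O\Big(\sqrt{\Gamma T}+(\Gamma\bar r)^{1/3}(T/N)^{2/3}+\kappa\Gamma\log T\Big).$$
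*Consequently, for $(p,\eta)$-calendars, each case of (1) and $M_0\le M\le T$, there is an $M$-batch algorithm with*
$$R(T)=\tilde O\Big(SKd\sqrt T+SK^2d^2\,\eta^{1/3}T^{2/3}M^{-(2+\nu)/3}+\kappa S^2K^2d^2\Big).$$

**Theorem 4.2.** *Consider the time-stamped setting with $K,d,S$ fixed. For $M_0\le M\le T$, there is an $M$-batch algorithm with regret $\tilde O(\sqrt T+T^{2/3}/M)$. If $K=1$, then $M_0=O(\log^2T)$ batches give regret $\tilde O(\sqrt T)$.*

**Corollary 4.3.** *Fix $K\ge2$, $d\ge K$ and $S\ge1$. For $(p,\eta)$-calendars with $1\le p\le K-1$, the number of batches necessary and sufficient for regret $\tilde O(\sqrt T)$ is*
$$\tilde\Theta\big(1+(\eta^2T)^{1/(4+2\nu)}\big).$$
*For arbitrary calendars in $[0,1]^K$, the same holds with $p=K-1$ and $\eta=1$.*

In particular, polylogarithmically many batches suffice only when $\eta=\tilde O(T^{-1/2})$. In that range one can simply ignore the changes, at a cost of $O(\eta T)$.

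**Proof Sketch:** A determinant argument shows that at most $J$ batches collect a large amount of information, and it bounds the regret of all other batches. The grid ensures that these $J$ batches hold at most $T/N$ rounds, apart from singletons, and only a small fraction of the early rounds of any cell. Hence each of their rounds $t$ is preceded by $\Omega(k_t)$ ordinary rounds in which the same arm would have been plausible. This bounds its width. The regret beyond $\sqrt{\Gamma T}$ is then about $\epsilon T/N+\Gamma\bar r/\epsilon^2$, which is the trade-off in the lower bound. Finally, we construct covers with $r=O(p\eta N^{-\nu})$.

## 5 Rarely Switching Algorithm: `RS-MNL-Width`

We now check that the cost above is due to scheduling updates in advance. The algorithm `RS-MNL-Width` uses the sets (3) and always plays as in *Step 6*. It ends batch $b\le J$ as soon as
$$\sum_{t\in\mathcal T_b}\min\{w_b(x_t)^2,1/\kappa\}\ge\gamma.$$
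Batch $J+1$, if reached, runs to the horizon. Switching on accumulated uncertainty is a known technique (Zhao et al., 2024), and we include this result for comparison.

**Remark 5.1.** If the arm sets and rewards are announced, the end of each batch can be computed at its start. On our announced hard instances, it is therefore enough to schedule one update ahead.

**Theorem 5.1.** *For arbitrary arm sets and reward vectors, `RS-MNL-Width` makes at most $J=O(Kd\log T)$ updates and has regret at most $1+2\sqrt{\Gamma T}+4\kappa\Gamma$.*

**Proof Sketch:** Every batch that meets the criterion doubles the determinant of the information matrix. See Appendix C.

## 6 Conclusions and Future Work

The $\log\log T$ guarantee for batched MNL bandits does not extend to a known time feature or a known reward calendar. In both cases the required number of batches is polynomial in $T$, and we have determined the exponents. Our bounds are not tight in their polynomial factors in $K$, $d$ and $S$. We also make no claim of computational efficiency, since the algorithms solve non-convex problems over confidence sets. Another open case is that of announced calendars with more than two but fewer than $K$ arms, where the exponent lies between $K/(4K+4)$ and $(K-1)/(4K-2)$.

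# Appendix

## A Lower Bounds for Batched Multinomial Bandits

### A.1 Notations

1. $n=\lfloor T/(4M)\rfloor\ge T/(8M)$.
2. $I_j=\{2n(j-1)+1,\dots,2nj\}$ and $\tau_j=(2j-1)n/T$, for $j\in[2M]$.
3. $\alpha=1/(4(K+1)^2)$.
4. An affine function $\ell(u)=g^\top u+g_0$ is *normalized* if $\|g\|_1+|g_0|\le1$.

We derive the theorems from Lemmas A.1 and A.2 below.

**Proof of Theorem 3.1.** (a) Let $\varepsilon=T^{-1/3}/2$. Instance $(j,\pm)$ has
$$\theta_1=\sqrt2\,(-\tau_j,\ \log3-\tau_j,\ -\tau_j,\ 1),\qquad\theta_2=\sqrt2\,(0,\ \log2,\ \log(1\pm\varepsilon),\ 0),$$
so $\|\theta\|_2\le4$. Put $\xi=e^{t/T-\tau_j}\le e$. The three arms have outcome laws proportional to $(1,\xi,1)$, $(1,3\xi,2)$ and $(1,\xi,1\pm\varepsilon)$. Their expected rewards $f_1,f_2,f_3$ satisfy
$$f_2-f_1=\frac{1-\xi}{3(1+\xi)(2+\xi)},\qquad f_3-f_1=\frac{\pm\varepsilon(1+\xi)}{(2+\xi)(2+\xi\pm\varepsilon)}.$$

Arm 3 is the test arm. Before $I_j$ we have $\xi\le e^{-n/T}$, so $f_2-f_1\ge n/(36T)$. In the last $n$ rounds of $I_j$ we have $f_2\le f_1$ and $|f_3-f_1|\ge\varepsilon/11$.

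The two laws of arm 3 differ in one logit, by at most $3\varepsilon$. The log-partition function has second derivative at most $1/4$ in that logit, so their KL divergence is at most $9\varepsilon^2/8\le2\varepsilon^2$. Lemma A.1 gives
$$R(T)\ge\frac18\min\Big\{\frac{n\varepsilon}{11},\frac{n}{72T\varepsilon^2}\Big\}=\frac{n}{176\,T^{1/3}}.$$

(b) Apply Lemma A.2 with $p=\eta=1$, $u_t=t/T$, and the two functions $(\tau_j-u)/2$ and $0$. Their maximum is at least $\mu=n/(2T)$ before $I_j$ and vanishes in the last $n$ rounds of $I_j$. Hence $R(T)\ge\alpha n/(8(2T)^{1/3})$. ∎

**Proof of Theorem 3.2.** In each case we verify the conditions of Lemma A.2 with $\mu\ge M^{-\nu}/(48p)$. In the announced cases we choose points $c_1,\dots,c_{2M}\in[0,1]^p$, set $u_t=c_j$ on $I_j$, and keep $u_t=c_{2M}$ afterwards.

*Announced.* Let $m=\lceil(2M)^{1/p}\rceil\le4M^\nu$. Take the first $2M$ points of $\{0,\frac1m,\dots,\frac{m-1}m\}^p$ in lexicographic order. Use the $p$ functions
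$$\ell_{j,a}(u)=(c_{j,a}-u_a)/2,\qquad a\in[p].$$
They all vanish at $c_j$. For $i<j$, the first coordinate $a$ in which $c_i$ and $c_j$ differ gives $\ell_{j,a}(c_i)\ge1/(2m)$.

*Announced, two arms.* Let $m=\lceil(2M)^{1/(p+1)}\rceil$, so $m^2\le8M^\nu$. There are $m^{p+1}\ge2M$ pairs
$$(s,h)\in\Big\{0,\tfrac1m,\dots,\tfrac{m-1}m\Big\}^{p-1}\times\Big\{0,\tfrac1{m^2},\dots,\tfrac{m^2-1}{m^2}\Big\}.$$
List $2M$ of them in nondecreasing order of $h$, and set
$$c_j=\Big(s_j,\ \frac{p-1+h_j-\|s_j\|_2^2}{p}\Big)\in[0,1]^p,\qquad\ell_j(u)=\frac{(2s_j,\,p)^\top(c_j-u)}{6p}.$$
The function $\ell_j$ is normalized and vanishes at $c_j$. For $i<j$,
$$6p\,\ell_j(c_i)=h_j-h_i+\|s_j-s_i\|_2^2\ge m^{-2}.$$

*Unannounced.* For index $j$, let $u_t=0$ before $I_j$ and $u_t=e_1$ from then on. Use the function $(1-e_1^\top u)/2$, for which $\mu=1/2$.

Lemma A.2 now gives each of the two terms in the theorem. The larger of them is at least half their sum. ∎

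### A.2 Supporting Lemmas for Theorems 3.1 and 3.2

**Lemma A.1.** *Consider instances $(j,\pm)$, $j\in[2M]$, that give the learner the same information before round 1. Suppose that $(j,+)$ and $(j,-)$ have the same deterministic arm sets and rewards, and that:*

1. *only one arm, the test arm, has a law depending on the sign, and in every round the KL divergence from its law under $(j,-)$ to its law under $(j,+)$ is at most $D$;*
2. *under $(j,-)$, the test arm has gap at least $\lambda$ before $I_j$;*
3. *in $n$ rounds of $I_j$, the test arm has gap at least $\delta$ under $(j,-)$, and all other arms have gap at least $\delta$ under $(j,+)$.*

*Then every $M$-batch algorithm has regret at least $\frac18\min\{n\delta,\lambda/D\}$ on one of the instances.*

*Proof.* We bound the average regret over the $4M$ instances, so we may fix the algorithm's internal randomness. The grid is then the same for all instances. Its boundaries split at most $M-1$ of the intervals $I_j$. Fix an unsplit $I_j$. The actions in it are determined by the history before $I_j$.

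Let $R_\pm$ be the regrets on $(j,\pm)$. Let $Q$ be the expected number of plays of the test arm before $I_j$ under $(j,-)$. If $QD\ge1/2$, then $R_-\ge\lambda/(2D)$.

Otherwise, the chain rule for KL divergence and Pinsker's inequality show that the two laws of the history before $I_j$ are within $1/2$ in total variation. In each round of condition 3,
$$\mathbb P_-(\text{test arm is played})+\mathbb P_+(\text{another arm is played})\ge\tfrac12.$$
Hence $R_-+R_+\ge n\delta/2$.

In both cases $R_-+R_+\ge\frac12\min\{n\delta,\lambda/D\}$. Sum over at least $M$ unsplit intervals and divide by $4M$. ∎

**Lemma A.2.** *Let $p\le K-1$, $k\le K$ and $\mu\in(0,1]$. Consider calendars $\rho_t=(\eta u_t,0,\dots,0,1)$ with $u_t\in[0,1]^p$, which may depend on $j$ only if they are unannounced. Suppose that for each $j\in[2M]$ there are $k$ normalized affine functions whose maximum at $u_t$ is at least $\mu$ before $I_j$ and equals $0$ in $n$ rounds of $I_j$.*

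*Then, with arms $e_1,\dots,e_{k+1}$ and $S=1$, every $M$-batch algorithm has worst-case regret at least $\frac\alpha8(\eta\mu)^{1/3}n^{2/3}$. Moreover, with two arms and a constant calendar of this form, the worst-case regret is at least $\alpha\sqrt T/4$.*

*Proof.* Give each arm an outcome vector $z=\frac1{K+1}\mathbf 1+v$ with $\|v\|_1\le\alpha$. All $K+1$ probabilities are then within a factor $1\pm\frac1{4(K+1)}$ of uniform, so every logit is at most $\frac1{K+1}$ in absolute value. There are at most $K(K+1)$ logits and the arms are orthonormal. Any such choice is therefore realized with $\|\theta\|_2\le1$.

In instance $(j,\pm)$, assign to each function $\ell(u)=g^\top u+g_0$ an arm with $v=\alpha(g,0,\dots,0,\eta g_0)$. Give the test arm $v=\pm\delta e_K$, where $\delta\le\alpha$. After subtracting a term common to all arms, the expected rewards are $\alpha\eta\,\ell(u_t)$ and $\pm\delta$.

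The two laws of the test arm differ by $2\delta$ at outcomes $0$ and $K$. Bounding KL by $\chi^2$, we may take $D=9(K+1)\delta^2$. Lemma A.1 thus applies with $\lambda=\alpha\eta\mu$. Choose $\delta=\alpha(\eta\mu/n)^{1/3}$. Since $9(K+1)\alpha^2\le1/2$, we have $n\delta\le\lambda/D$, which proves the first claim.

For the second claim, use one arm with $v=0$ and a test arm with $\delta=\alpha/\sqrt T$. The KL divergence over the whole horizon is at most $TD\le1/2$. The same two-point argument gives $R_-+R_+\ge T\delta/2$. ∎

## B Batched Algorithm for Predictable Change: `B-MNL-Cover`

### B.1 Notations

1. $b(t)$ is the batch containing round $t$.
2. $\mathbb E_t$ is expectation given everything before round $t$, excluding $\mathcal X_t$.
3. $\phi(w)=\min\{w^2,1/\kappa\}$. For $w\in[0,1]$ we have $w\le\sqrt{\phi(w)}+\kappa\phi(w)$.
4. $W_t(\mathcal X)$ is the largest width of an arm of $\mathcal X$ that is plausible in round $t$. It is defined for every possible $\mathcal X$, whether or not that set is drawn.
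5. With $a_b$ as in Lemma D.1, batch $b$ is *light* if $a_b\le1$ and *heavy* otherwise.
6. $\mathcal U$ is the set of rounds in light batches. $\mathcal V$ is the set of rounds in heavy batches with more than one round.

We bound $\sum_t\mathbb E_t\Delta_t$ on the event of Lemma D.1. The complement of this event adds at most $1$ to $R(T)$. There are at most $J$ heavy batches, so the rounds outside $\mathcal U\cup\mathcal V$ cost at most $J$. Lemma D.1, the definition of the grid and the bound $k_t\le T/N$ give
$$\sum_{t\in\mathcal U}\mathbb E_t\phi(w_{b(t)}(x_t))\le\Gamma,\qquad\sum_{t\in\mathcal V}\frac1{k_t}\le\frac18,\qquad|\mathcal V|\le\frac TN.\tag{4}$$

**Proof of Theorem 4.1.** Summing a harmonic series over each cell in (2) gives $\sum_t1/k_t\le N(2+\log T)$. Any two consecutive batches contribute more than $1/(8J)$ to this sum. So there are at most $1+16JN(2+\log T)\le M_0N$ batches.

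*Exploitation.* By Lemma B.1, an exploiting round costs at most $w_{b(t)}(x_t)\le\epsilon$. By (4) and Cauchy–Schwarz, such rounds cost at most $\sqrt{\Gamma T}+\kappa\Gamma$ in $\mathcal U$ and at most $\epsilon T/N$ in $\mathcal V$.

*Exploration.* Let $\chi_t(\mathcal X)=\phi(W_t(\mathcal X))\,\mathbb 1\{W_t(\mathcal X)>\epsilon\}$. By Lemma B.1, an exploring round costs at most $\bar r+2W_t(\mathcal X_t)$. Checking the two cases in the definition of $\phi$ shows that this is at most $\Lambda\chi_t(\mathcal X_t)$, where
$$\Lambda=\bar r(\epsilon^{-2}+\kappa)+2(\epsilon^{-1}+\kappa).$$
An exploring round plays an arm of width $W_t(\mathcal X_t)$. Hence (4) gives $\sum_{s\in\mathcal U}\int\chi_s\,d\mathcal D\le\Gamma$.

Now fix $t\in\mathcal V$ and a set $\mathcal X$, and let $x$ attain $W_t(\mathcal X)$. Lemma B.2 provides at least $k_t/4$ earlier rounds $s\in\mathcal U$ in which $x$ is plausible. Widths do not increase over time, so each has $\chi_s(\mathcal X)\ge\chi_t(\mathcal X)$. Therefore
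$$\chi_t(\mathcal X)\le\frac4{k_t}\sum_{s\in\mathcal U}\chi_s(\mathcal X).$$
This holds for every $\mathcal X$, and integrating gives $\int\chi_t\,d\mathcal D\le4\Gamma/k_t$. By (4), the sum over $t\in\mathcal V$ is at most $\Gamma/2$. Altogether,
$$R(T)\le1+J+\sqrt{\Gamma T}+\kappa\Gamma+\epsilon T/N+2\Gamma\Lambda.$$
Substituting $\epsilon$ proves the first bound. For the second, take $N=\lfloor M/M_0\rfloor$, use the cover from Lemma B.3, and note that $(2+\nu)/3\le1$. ∎

**Proof of Theorem 4.2.** We use the variant in Remark 4.2. Constants may depend on $K,d,S$, and hence on $\kappa$.

Take consecutive blocks of length at most $\lceil T/N\rceil$ as the $N$ or fewer cells. Within a block, an arm's logit vector moves by at most $S/N$ in Euclidean norm. By (5) below, its law moves by at most $S/(2N)$ in total variation. The blocks thus form an $r$-cover with $r=\min\{1,S/N\}$. The count of batches is unchanged.

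Since $w^2\le\kappa\phi(w)$, Lemma B.1 and (4) bound the cost of $\mathcal U$ by $\tilde O(\sqrt T+r/\epsilon^2)$. They also give
$$\sum_{s\in\mathcal U}q_s\int W_s^2\,\mathbb 1\{W_s>\epsilon\}\,d\mathcal D=\tilde O(1).$$

Fix $t\in\mathcal V$ and a set $\mathcal A$. Let an arm $a$ and parameters $\theta,\theta'\in\mathcal C_{b(t)}$ attain $W_t(\mathcal A)$. The difference between the logit vectors of $a$ under $\theta$ and $\theta'$ is affine in the round $s$. Let $f(s)$ be its coordinate that is largest in absolute value at $s=t$.

Earlier rounds of the block are within distance $k_t$ of $t$. If one of them has $|f(s)|<|f(t)|/65$, then the slope of $f$ is at least $64|f(t)|/(65k_t)$ in absolute value. At most $1+k_t/32\le k_t/8$ rounds can then have this property, where we use $k_t\ge8J\ge24$.

Lemma B.2 therefore leaves at least $k_t/8$ earlier rounds $s\in\mathcal U$ in which $a$ is plausible, $q_s\ge q_t$ and $|f(s)|\ge|f(t)|/65$. The map from bounded logits to probabilities is bi-Lipschitz, so these rounds have $W_s(\mathcal A)\ge W_t(\mathcal A)/C$ for a constant $C$. Integrating as before,
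$$\int W_t^2\,\mathbb 1\{W_t>C\epsilon\}\,d\mathcal D=\tilde O\Big(\frac1{k_tq_t}\Big)=\tilde O\Big(\frac1{k_t}+\epsilon^2\Big).$$
By Lemma B.1, round $t$ costs at most
$$\bar rq_t+2\int W_t\,d\mathcal D=\tilde O\Big(\frac r{\epsilon^2k_t}+\frac1{\epsilon k_t}+\epsilon\Big).$$
Summing with (4) gives $R(T)=\tilde O(\sqrt T+r/\epsilon^2+1/\epsilon+\epsilon T/N)$. Take $\epsilon=T^{-1/3}$ and $N=\lfloor M/M_0\rfloor$.

If $K=1$, take $N=1$, $r=0$ and $\epsilon=T^{-1/2}$. The cover property was used only in Lemma B.2, to carry plausibility back to earlier rounds. Here that step holds directly, because an arm that is optimal under $\theta$ in one round is optimal under $\theta$ in every round. The same bound gives $\tilde O(\sqrt T)$. ∎

**Proof of Corollary 4.3.** The first claim follows from Theorems 3.2 and 4.1. For an arbitrary calendar, divide each $\rho_t$ by its largest coordinate, replacing a zero vector by $\mathbf 1$. This can only increase gaps. The new vectors lie on $K$ facets of the unit cube, each of which has $K-1$ moving coordinates. For announced calendars, apply Lemma B.3 with $\lfloor N/K\rfloor$ cells on each facet. For unannounced calendars, use the single cell $[T]$. ∎

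### B.2 Supporting Lemmas for Theorems 4.1 and 4.2

**Lemma B.1.** *Suppose $\theta^\star\in\mathcal C_b$ and $t\in\mathcal T_b$. If round $t$ exploits, its gap is at most $w_b(x_t)\le W_t(\mathcal X_t)$. If it explores, its gap is at most $\bar r+2W_t(\mathcal X_t)$.*

*Proof.* Rewards lie in $[0,1]$, so the expected reward of $x$ varies by at most $w_b(x)$ over $\mathcal C_b$.

In an exploiting round, let $(x_t,\theta)$ attain the maximum in *Step 6*. This maximum is at least the true optimal reward, so the gap is at most $w_b(x_t)$. The arm $x_t$ is optimal under $\theta$ and is therefore plausible.

In an exploring round, $x_t$ has gap at most $r_t\le\bar r$ under some $\theta\in\mathcal C_b$. Both $x_t$ and the true optimal arm are plausible. Passing from $\theta$ to $\theta^\star$ changes each of their rewards by at most $W_t(\mathcal X_t)$. ∎

**Lemma B.2.** *Let $t\in\mathcal V$, and let $x\in\mathcal X$ be plausible in round $t$. Some cell containing $t$ also contains at least $k_t/4$ rounds $s<t$ such that $s\in\mathcal U$, $k_s\le k_t/2$, and $x\in\mathcal X$ is plausible in round $s$.*

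*Proof.* The batch of $t$ has more than one round, so $k_t\ge8J$. Let $\theta\in\mathcal C_{b(t)}$ witness plausibility, and let $B$ be the cell that Definition 4.1 gives for $(t,\mathcal X,x,\theta)$. Since $|B\cap[t]|\ge k_t$, the first $\lfloor k_t/2\rfloor\ge3k_t/8$ rounds of $B$ precede $t$.

Each such round $s$ has $k_s\le k_t/2$, and hence
$$\Delta_s(x;\mathcal X,\theta)\le r_t+r\le r_s.$$
The confidence sets are nested, so $x$ is plausible in round $s$.

Each of these rounds has $1/k_s\ge2/k_t$. A batch therefore contains at most $\max\{1,k_t/(16J)\}\le k_t/(8J)$ of them. Heavy batches contain at most $k_t/8$ in total, which leaves at least $k_t/4$. ∎

**Lemma B.3.** *In each case of (1), a $(p,\eta)$-calendar has an $r$-cover with at most $N$ cells and $r=\min\{1,64p\eta N^{-\nu}\}$. In the unannounced case, the cover does not depend on the calendar.*

*Proof.* Gaps lie in $[0,1]$, so $r$ can always be capped at $1$. Write the moving coordinates as a constant plus $\eta u_t$, with $u_t\in[0,1]^p$. A gap is a maximum of affine functions of $u_t$. Their gradients have the form $\eta g$, with $\|g\|_1\le2$ and $\|g\|_\infty\le1$.

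*Unannounced.* The single cell $[T]$ is a $2\eta$-cover.

*Announced.* Divide the cube into $m^p$ equal subcubes, where $m=\lfloor N^{1/p}\rfloor$, and group the rounds accordingly. This is a $(2\eta/m)$-cover.

*Announced, two arms.* If $N<2p$, then $N^\nu\le4$ and the single cell suffices. Otherwise let $m=\lfloor(N/2p)^{1/(p+1)}\rfloor\ge N^{1/(p+1)}/4$. Split $[-1,2]^{p-1}$ into $m^{p-1}$ equal subcubes. For each subcube center $c$, coordinate $i\in[p]$ and sign $\varsigma$, define
$$G(u)=\varsigma u_i+\tfrac12\|u_{-i}-c\|_2^2,$$
where $u_{-i}$ omits coordinate $i$. The values of $G$ on the unit cube lie in an interval of length $2p$. Split this interval into $m^2$ equal parts. For each part, form the cell of rounds $t$ whose value $G(u_t)$ lies in it. There are at most $2pm^{p+1}\le N$ cells.

With two arms, a gap has the form $\max\{0,g_0+\eta g^\top u\}$. If $g=0$, any cell containing $t$ works. Otherwise let $i$ maximize $|g_i|$, let $\varsigma$ be the sign of $g_i$, and write $u=u_t$. Choose $c$ so that
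$$u_{-i}-c=g_{-i}/|g_i|+\zeta,\qquad\|\zeta\|_\infty\le\frac3{2m}.$$
For any $u'$,
$$G(u')-G(u)=\frac{g^\top(u'-u)}{|g_i|}+\zeta^\top(u'-u)_{-i}+\tfrac12\|(u'-u)_{-i}\|_2^2\ge\frac{g^\top(u'-u)}{|g_i|}-\tfrac12\|\zeta\|_2^2.$$
If $s$ lies in the same cell of $G$ as $t$, this gives
$$g^\top(u_s-u_t)\le\frac{2p}{m^2}+\frac{9p}{8m^2}\le\frac{4p}{m^2}.$$
The gap thus increases by at most $4p\eta/m^2\le64p\eta N^{-\nu}$. ∎

## C Rarely Switching Algorithm: `RS-MNL-Width`

**Proof of Theorem 5.1.** The number of updates is at most $J$ by construction. Apply Lemma D.1 with $\mathbb E_t$ conditioning also on $x_t$. On its event, every batch with $\sum_{t\in\mathcal T_b}\phi(w_b(x_t))\ge\gamma$ has $a_b\ge1$. There are at most $J$ such batches, so batch $J+1$ is not one of them. Every batch therefore has sum at most $\gamma+1$, and
$$\sum_t\phi(w_{b(t)}(x_t))\le(J+1)(\gamma+1)\le4\Gamma.$$
By optimism, each gap is at most the width $w$ of the arm played, and $w\le\sqrt{\phi(w)}+\kappa\phi(w)$. Cauchy–Schwarz completes the proof. ∎

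## D General Lemmas and Results

We first record an elementary bound. Let $P$ be a law on $\{0,\dots,K\}$, let $v$ be a real function on this set, and let $P^\lambda_i\propto P_ie^{\lambda v_i}$. Since $\frac{d}{d\lambda}P_i^\lambda=P_i^\lambda(v_i-\mathbb E_{P^\lambda}v)$,
$$\mathrm{TV}(P^0,P^1)\le\tfrac12\max_{\lambda\in[0,1]}\sqrt{\operatorname{Var}_{P^\lambda}(v)}.\tag{5}$$

**Lemma D.1.** *Consider any algorithm with a fixed or adaptive grid, and the sets (3). Let $\mathbb E_t$ condition on the history before round $t$, either with or without $x_t$. Define*
$$F(x)=A(x,\theta^\star)\otimes xx^\top,\qquad H_b=I+\sum_{t:\,b(t)<b}\mathbb E_tF(x_t),\qquad a_b=\operatorname{tr}\big(H_b^{-1}(H_{b+1}-H_b)\big).$$
*Then $\sum_b\min\{1,a_b\}\le J$. Moreover, with probability at least $1-1/T$, every batch satisfies*
$$\theta^\star\in\mathcal C_b\qquad\text{and}\qquad\sum_{t\in\mathcal T_b}\mathbb E_t\phi(w_b(x_t))\le\gamma a_b.$$

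*Proof.* We have $\det H_{b+1}\ge(1+a_b)\det H_b$ and $H_b\preceq(1+T)I$. The first claim follows from $\min\{1,a\}\le\log_2(1+a)$.

*Step 1: concentration.* Let $h^2(x,\theta)=1-\sum_i\sqrt{P_i(x,\theta)P_i(x,\theta^\star)}$ and
$$Z_t(\theta)=\tfrac12\big(\mathcal L_t(\theta)-\mathcal L_t(\theta^\star)\big)+\sum_{s\le t}\mathbb E_sh^2(x_s,\theta).$$
The square root of the likelihood ratio in round $s$ has conditional mean $1-\mathbb E_sh^2(x_s,\theta)$. Thus $e^{Z_t(\theta)}$ is a supermartingale. Since $\|\nabla_\theta\log P_i\|_2\le\sqrt2$, the function $Z_t$ is $\sqrt2\,T$-Lipschitz.

Apply Ville's inequality on a $(1/T)$-net of $\Theta$ with at most $(3ST)^{Kd}$ points. With probability at least $1-1/T$, we obtain $Z_t(\theta)\le\beta$ for all $t\le T$ and $\theta\in\Theta$. On this event, $\theta^\star$ belongs to every $\mathcal C_b$, and every $\theta\in\mathcal C_b$ satisfies
$$\sum_{s:\,b(s)<b}\mathbb E_sh^2(x_s,\theta)\le2\beta.$$

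*Step 2: from Hellinger distance to an ellipsoid.* Fix $x$ and $\theta$. Write $P=P(x,\theta^\star)$, $v_i=x^\top(\theta_i-\theta_i^\star)$ and
$$\sigma^2(x,\theta)=\operatorname{Var}_P(v)=\|\theta-\theta^\star\|_{F(x)}^2.$$
The log-ratios $l_i=\log(P_i(x,\theta)/P_i)$ differ from $v_i$ by a constant and satisfy $|l_i|\le\max v-\min v\le3S$. Using $|e^{l/2}-1|\ge|l|/(2+|l|)$,
$$2h^2(x,\theta)=\sum_iP_i(e^{l_i/2}-1)^2\ge\frac{\sigma^2(x,\theta)}{25S^2}.$$
For $\theta\in\mathcal C_b$, Step 1 now gives $\|\theta-\theta^\star\|_{H_b}^2\le4S^2+100S^2\beta\le102S^2\beta$. Hence, for every $x$,
$$\bar\sigma^2:=\max_{\theta\in\mathcal C_b}\sigma^2(x,\theta)\le102S^2\beta\operatorname{tr}\big(H_b^{-1}F(x)\big).$$

*Step 3: widths.* If $\bar\sigma^2>1/\kappa$, then $\phi(w_b(x))\le\bar\sigma^2$. Otherwise every $\theta\in\mathcal C_b$ has $\|v\|_2^2\le\kappa\sigma^2(x,\theta)\le1$. In that case $P_i^\lambda\le e^{\sqrt2}P_i$, so $\operatorname{Var}_{P^\lambda}(v)\le e^{\sqrt2}\bar\sigma^2$. Then (5) and the triangle inequality give $w_b(x)\le3\bar\sigma$. In both cases,
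$$\phi(w_b(x))\le9\bar\sigma^2\le\gamma\operatorname{tr}\big(H_b^{-1}F(x)\big).$$
Integrate this inequality against the conditional law of $x_t$ and sum over $t\in\mathcal T_b$. ∎
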